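# Tight Monotone Circuit Bounds for Flow in Planar Graphs with Real Vertex Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planar flow with edge capacities and fixed demands reduces to shortest paths in the dual graph. It is therefore decided by monotone circuits of polynomial size and depth $O(\log^2 n)$. We show that with vertex capacities the optimal size becomes $2^{\Theta(\sqrt n)}$ and the optimal depth becomes $\Theta(\sqrt n)$. The lower bounds hold for the square grid, and a gate may be any non-decreasing function of two reals. The size bound is for real capacities, or for capacities with $\Theta(nh)$ bits if the depth is $h$. The depth bound needs only $O(n^{3/2})$ bits. Khuller and Naor conjectured that, with many sources and sinks, no simple planar reduction eliminates vertex capacities. Our bound proves this for monotone reductions that retain the terminals and their edges.

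## 1. Introduction

Planar flow algorithms owe much of their efficiency to duality. Hassin [Ha] obtained a maximum flow in an $st$-planar graph from distances in the dual. Miller and Naor [MN] showed that fixed supplies and demands can be met exactly when a certain dual graph has no negative cycle. The resulting tests are *monotone*: they add capacities and take minima, but never subtract one capacity from another. They also parallelize well.

Khuller and Naor [KN] brought vertex capacities into this framework. For one source and one sink, they let a dual cycle "jump" over a face at the price of the corresponding vertex. This amounts to replacing each vertex $v$ by a ring of edges of capacity $c(v)/2$. Kaplan and Nussbaum [KaN] later recovered the flow itself from this reduction in linear time. Wang [Wa] and Enoch et al. [EFMM] gave near-linear algorithms for integer capacities and a bounded number of terminals. For many terminals, [KN] conjectured that no simple reduction of their kind exists. They also asked how hard it is to find a circulation with vertex capacities in parallel.

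In this paper we study both questions for monotone computation. Our model is the monotone real circuit of Pudlák [Pu] and Haken and Cook [HC], with capacities as inputs. It contains shortest path computations, dynamic programs over $(\min,\max,+)$, rounding, and neural networks with non-negative weights and non-decreasing activations. Monotonicity is a real restriction, since maximum flow has circuits of polynomial size once subtraction is allowed [HSe].

We prove that deciding whether fixed demands can be met in an $n$-vertex grid with real vertex capacities takes $2^{\Omega(\sqrt n)}$ gates. For a circuit of depth $h$, capacities of $O(nh)$ bits suffice for this conclusion. It follows that the depth is $\Omega(\sqrt n)$ already for capacities of $O(n^{3/2})$ bits. Exhaustive search over planar separators matches both bounds. Consequently, a monotone reduction that removes the vertex capacities, and keeps planarity and the terminal edges, must have size $2^{\Omega(\sqrt n)}$.

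The same bounds, under the same assumptions, hold for two other problems discussed in [KN]. One is the minimum cut with many sources and sinks and only edge capacities, which has a non-monotone $O(n\log^3 n)$ algorithm [BKMNW]. The other is pushing additional flow between two vertices of one face when a flow is already present, as in the merging step of their circulation algorithm. For non-planar networks with $m$ edges and real capacities, our argument gives the optimal size bound $2^{\Omega(m)}$.

The closest earlier lower bounds are of three kinds.

- Bipartite matching, and hence general flow, requires AND/OR circuits of depth $\Omega(n)$ [RW] and size $2^{n^{1/3-o(1)}}$ [CGRSS]. These proofs use dense graphs, and matching has no planarizing gadget [GKMST].
- Tight exponential bounds are known for $(\max,+)$ circuits [JS], also in terms of treewidth [Ko] and with positive scalars [HSt]. They rely on the monomials or the Newton polytope of a gate, which are unavailable once both min and max are allowed.
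- Arbitrary monotone gates are handled in [Pu], [HC] and [GGKS]. Those results need only Boolean inputs, and in this respect they are stronger than ours. However, they concern other problems and lose polynomial factors in the exponent.

Our proof borrows several ideas. Following a positive and a negative input through a circuit is due to Karchmer and Wigderson [KW]. Moving the one violated constraint of a conservation law along a path is familiar from Tseitin formulas; see [GP]. We locate a gate of intermediate complexity as in [BW], using the brambles of [ST], and we count bottleneck gates as in [HC]. The new step is Lemma 3.3. It measures how large a shortage of capacity a gate needs in order to react, and shows that two different cuts impose incompatible orders on the values of the gate.

## 2. Terminology and preliminaries

A *network* is a directed graph with non-negative capacities on its edges and on some of its vertices. A flow is *legal* if it respects the edge capacities and the flow entering each capacitated vertex is at most its capacity. Given sources and sinks, a *cut* is a set of edges and capacitated vertices that meets every path from a source to a sink. The minimum cut equals the maximum flow.

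A *supply function* $\sigma$ assigns to the vertices real numbers that sum to zero. Negative supplies are called *demands*. The network is *feasible* if some legal flow has net outflow $\sigma(v)$ at every vertex $v$. Let $F$ be the sum of the positive supplies. Attach a new source or sink to each vertex with $\sigma(v)\ne0$, by a *terminal edge* of capacity $|\sigma(v)|$. The network is feasible exactly when the resulting minimum cut is $F$.

**Definition 1:** *A monotone circuit is a sequence of gates, the last of which is the output. Each gate is an input variable, a real constant, or a function of two earlier gates that is non-decreasing in both arguments. The size $S$ is the number of gates. The depth $h$ is the length of a longest directed path.*

We assume that every gate has a path to the output, so $h<S<2^{h+1}$. We write $g(x)$ for the value of gate $g$ on input $x$.

The graph and the supplies are fixed, and the inputs are capacities. A circuit *decides* a question if it outputs 1 when the answer is yes and 0 otherwise. It decides it *exactly* if it is correct on all non-negative real inputs. It decides it *with precision* $L$ if it is correct whenever all inputs are multiples of $2^{-L}$ in $[0,16]$. After scaling, such inputs are integers of $L+5$ bits. Logarithms are binary.

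The following two upper bounds are standard. The first is the algorithm of [MN], written as a circuit.

**Proposition 2.1:** *For a planar network with $m$ vertices and edges and no vertex capacities, feasibility is decided exactly in size $O(m^3\log m)$ and depth $O(\log^2 m)$.*

**Proof:** Make the graph connected by adding edges of capacity zero. Route the supplies along a spanning tree, ignoring capacities and directions, and call the resulting constants $f_0(e)$. Every flow with these supplies is $f_0$ plus the differences of a potential on the faces. Give the dual of $e$ length $c(e)-f_0(e)$ in one direction and $f_0(e)$ in the other. A legal flow exists if and only if there is no negative dual cycle. Repeated $(\min,+)$ squaring, followed by a threshold gate, tests this. □

By the reduction of [KN] (see [KaN, Lemma 4.1]), the same bounds hold with vertex capacities if there is only one source and one sink.

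**Proposition 2.2:** *The minimum cut of a simple planar network on $n$ vertices, with vertex capacities and any number of terminals, is computed by a monotone circuit of size $2^{O(\sqrt n)}$ and depth $O(\sqrt n)$.*

**Proof:** Label each vertex "source side", "sink side" or, if it is capacitated, "cut". The labels of the terminals are prescribed. A labelling pays for its cut vertices and for the edges from the source side to the sink side. The cheapest labelling gives the minimum cut.

Suppose that $m$ vertices remain to be labelled. Take a separator of size $O(\sqrt m)$ that leaves two parts of at most $2m/3$ vertices [LT]. For each labelling of the separator, add the newly determined costs to the recursively computed optima of the two parts. Then take the minimum. One level multiplies the number of subproblems by $2^{O(\sqrt m)}$ and adds $O(\sqrt m+\log n)$ to the depth. The claim follows because $m$ decreases geometrically. □

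## 3. Separating flows from cuts

We first prove a lower bound for an abstract problem, in which each vertex of an undirected graph distributes its supply among its edges.

A *bramble* in a graph is a family of non-empty connected vertex sets such that the union of any two is connected. Its *order* is the least number of vertices that meet all its members.

Let $H$ be a graph with a bramble of order at least $\beta\ge1$. Let $\Gamma$ be a graph with degrees between 2 and 5. Its vertices are partitioned into *blocks*, one for each vertex of $H$, such that:

(i) Each block has between 3 and 9 vertices, and is connected after the deletion of any one of them.

(ii) Blocks that are adjacent in $H$ are joined by three vertex-disjoint edges.

Let $w$ be an integer such that, for every member of the bramble, at most $w$ edges of $\Gamma$ have an end in its blocks.

We also fix a set $Q$ of *corners*. A corner at a vertex $a$ consists of $a$ and two distinct edges incident to it. We require that the corners at $a$, viewed as links between edges, connect all the edges incident to $a$. The supply $\sigma(a)$ is three times the number of corners at $a$.

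Our main example is the *grid case*. Here $\Gamma$ is the $3r\times3r$ grid, the blocks are $3\times3$ subgrids, and $H$ is the $r\times r$ grid. The corners are those of the bounded faces, so $|Q|\le36r^2$. The bramble consists of all unions of a row and a column of $H$. Fewer than $r$ vertices miss some row and some column, so we may take $\beta=r$ and $w=72r$.

**An overview of the proof:**

*Step 1.* Define instances in which many cuts are exactly saturated. Spoil them by lowering one capacity of one cut.

*Step 2.* For each instance and each cut, find a gate that, at many corners, reacts to a much smaller shortage on one edge than on the other.

*Step 3.* Show that two random cuts can rarely use the same gate.

### 3.1. Tight and short instances

There is an input variable $x(e)$ for each edge $e$ of $\Gamma$, and a variable $x(a,e)$ for each end $a$ of $e$. Fix a precision $L$, put $\delta=2^{-L}$, and let
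$$P=\{1+\delta,\,1+2\delta,\,\ldots,\,2\}^{Q}.$$

For $p\in P$, each corner $q$ at $a$ sends $p_q$ units from $a$ to one of its edges, fixed in advance, and $3-p_q$ units to the other. The *tight instance* $x_p$ records the totals. That is, $x_p(a,e)$ is the amount sent by $a$ to $e$, and $x_p(e)$ is the amount that $e$ receives from its two ends. Each pair $(a,e)$ lies in between one and four corners, so all these values lie in $[1,16]$.

A *region* $Z$ is obtained by deleting one vertex from every block. By (i) and (ii), the vertices of $Z$ in any connected set of blocks induce a connected subgraph. Let $E(Z)$ be the set of edges with at least one end in $Z$. The *cut variable* of $e\in E(Z)$ is $x(e)$ if both ends of $e$ are in $Z$. It is $x(a,e)$ if $a$ is the only end in $Z$. In every tight instance, the cut variables of $Z$ sum to $\sigma(Z)=\sum_{a\in Z}\sigma(a)$.

For $e\in E(Z)$ and $d\in\{\delta,2\delta,\ldots,1\}$, the *short instance* $y(p,Z,e,d)$ is obtained from $x_p$ by two changes:

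- The cut variable of $e$ is lowered by $d$.
- Every variable that is not a cut variable of $Z$ is set to 16.

Its cut variables sum to $\sigma(Z)-d$. A circuit *separates with precision* $L$ if it outputs 1 on all tight instances and 0 on all short ones.

An *oriented corner* $\rho=(a,e_1,e_2)$ is a corner with an order on its two edges. Let $u_\rho$ be the signed unit vector for which replacing $p$ by $p+du_\rho$ moves $d$ units of the supply of $a$ from $e_1$ to $e_2$. A short instance does not reveal where its shortage was created:

**Lemma 3.1:** *Let $\rho=(a,e_1,e_2)$ with $a\in Z$, and let $p,p'\in P$. If $p'$ agrees with $p+du_\rho$ on all corners at vertices of $Z$, then*
$$y(p,Z,e_1,d)=y(p',Z,e_2,d).$$

**Proof:** Corners at vertices outside $Z$ contribute to no cut variable. Hence, in passing from $x_p$ to $x_{p'}$, the cut variable of $e_1$ falls by $d$, that of $e_2$ rises by $d$, and the other cut variables do not change. Lowering the cut variable of $e_2$ by $d$ cancels the rise. □

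### 3.2. Finding a steep gate

Fix a circuit of size $S$ and depth $h$ that separates with precision $L$. Put
$$J=2w(h+1),\qquad \Lambda=32\,(S\,|Q|\,J)^2,\qquad d_j=\Lambda^j\delta\quad(0\le j\le J).$$
Until the end of the proof of Theorem 3.4 we assume that $L\ge J\log\Lambda$, so that $d_J\le1$.

Fix $p$ and $Z$. The *level* $\ell_g(e)$ of an edge $e\in E(Z)$ at a gate $g$ is the least $j\in\{0,\ldots,J\}$ such that
$$g(y(p,Z,e,d_j))<g(x_p).$$
If there is no such $j$, the level is $J+1$. Levels have three properties.

1. At the output, every level is 0.
2. At an input or a constant, all levels but at most one are $J+1$. Indeed, the only variable that is smaller in $y(p,Z,e,d)$ than in $x_p$ is the cut variable of $e$.
3. If $g$ is computed from $g_1$ and $g_2$, then $\ell_g(e)\ge\min\{\ell_{g_1}(e),\ell_{g_2}(e)\}$. Indeed, the value of $g$ can drop only if one of its arguments drops.

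An oriented corner $(a,e_1,e_2)$ with $a\in Z$ is *steep at level* $j$ for $(g,p,Z)$ if $\ell_g(e_1)=j$ and $\ell_g(e_2)\ge j+2$. In this case $j\le J-1$, and we also call $a$ and its block steep. By monotonicity, every shortage $d$ with $d_j\le d\le d_{j+1}$ then satisfies
$$g(y(p,Z,e_1,d))\;<\;g(x_p)\;\le\;g(y(p,Z,e_2,d)).\tag{1}$$

**Lemma 3.2:** *For every $p$ and $Z$, some gate has at least $\beta/3$ steep blocks.*

**Proof:** Suppose not. Call a member $T$ of the bramble *flat* for $g$ if none of its blocks is steep for $g$. Any three gates have fewer than $\beta$ steep blocks in total, so some member is flat for all three. Let $E_T$ be the set of edges incident to the vertices of $Z$ in the blocks of $T$. Then $2\le|E_T|\le w$.

Let $T$ and $T'$ be flat for $g$, possibly with $T=T'$. The vertices of $Z$ in their blocks induce a connected subgraph. The corners at these vertices therefore connect all the edges of $E_T\cup E_{T'}$. Across each such corner the level changes by at most one. Hence
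$$|\ell_g(e)-\ell_g(e')|<2w\qquad\text{for all } e,e'\in E_T\cup E_{T'}.\tag{2}$$

We claim that if $g$ has depth $i$ and $T$ is flat for $g$, then
$$\ell_g(e)\ge J+1-2w(i+1)\qquad\text{for all }e\in E_T.$$
For $i=0$, property 2 gives an edge of level $J+1$ in $E_T$, and (2) proves the claim.

For $i>0$, let $g$ be computed from $g_1$ and $g_2$. Choose $T'$ flat for $g$, $g_1$ and $g_2$. By induction and property 3, $\ell_g\ge J+1-2wi$ on $E_{T'}$. Now (2) proves the claim on $E_T$.

At the output, the claim gives an edge of level at least $J+1-2w(h+1)=1$. This contradicts property 1. □

### 3.3. Two regions rarely share a steep gate

If a corner is steep for $Z$, then moving supply across it lowers the value of the gate, whatever happens outside $Z$, as long as the corner is still steep afterwards. We apply this to two regions, moving supply forward in one and backward in the other.

**Lemma 3.3:** *Fix a gate $g$, regions $Z,Z'$, and $j,j'\in\{0,\ldots,J-1\}$. Let $\rho=(a,e_1,e_2)$ and $\rho'=(a',e_1',e_2')$ be oriented corners with $a\in Z\setminus Z'$ and $a'\in Z'\setminus Z$. Let $A$ be the set of $p\in P$ such that $\rho$ is steep at level $j$ for $(g,p,Z)$ and $\rho'$ is steep at level $j'$ for $(g,p,Z')$. Then $|A|\le4|P|/\Lambda$.*

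**Proof:** Put $v=d_ju_\rho-d_{j'}u_{\rho'}$, and consider the translates $A+iv$ for $i=0,\ldots,\Lambda$. Only two coordinates are shifted, each in a fixed direction and by at most $d_J\le1$. So all the translates lie in a box of the lattice $(\delta\mathbb Z)^Q$ with $4|P|$ points. It suffices to show that they are disjoint.

If they are not, then $A$ contains points $p$ and $p'=p+iv$ with $1\le i\le\Lambda$. Put $d=id_j$ and $d'=id_{j'}$. Then $d\in[d_j,d_{j+1}]$ and $d'\in[d_{j'},d_{j'+1}]$.

Since $a'\notin Z$, the point $p'$ agrees with $p+du_\rho$ on the corners at $Z$. We apply (1) at $p'$, then Lemma 3.1, then (1) at $p$:
$$g(x_{p'})\le g(y(p',Z,e_2,d))=g(y(p,Z,e_1,d))<g(x_p).$$
Since $a\notin Z'$, the point $p$ agrees with $p'+d'u_{\rho'}$ on the corners at $Z'$. In the same way,
$$g(x_{p})\le g(y(p,Z',e_2',d'))=g(y(p',Z',e_1',d'))<g(x_{p'}).$$
The two inequalities contradict each other. □

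### 3.4. Counting the gates

**Theorem 3.4:** *If a monotone circuit of size $S$ and depth $h$ separates with precision $L\ge J\log\Lambda$, then*
$$S\ge\tfrac14\,(9/8)^{\beta/3}.$$

**Proof:** For every pair $(p,Z)$, fix a gate $\gamma(p,Z)$ given by Lemma 3.2. Let $X(p,Z)\subseteq Z$ be its set of steep vertices. Choose $p$, $Z$ and $Z'$ independently and uniformly at random.

Given $p$, the gates $\gamma(p,Z)$ and $\gamma(p,Z')$ are independent and identically distributed. They are therefore equal with probability at least $1/S$.

The set $X(p,Z)$ meets at least $\beta/3$ blocks and is independent of $Z'$. A given vertex belongs to $Z'$ with probability at most $8/9$, and different blocks are independent. So $X(p,Z)\subseteq Z'$ with probability at most $(8/9)^{\beta/3}$. The same holds for $X(p,Z')\subseteq Z$.

Suppose that the two gates are equal and neither inclusion holds. Then $p$ lies in one of the sets $A$ of Lemma 3.3. For fixed $Z$ and $Z'$ there are at most $S(2|Q|J)^2$ such sets. This event thus has probability at most
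$$S\,(2|Q|J)^2\cdot\frac4\Lambda=\frac1{2S}.$$
Altogether $1/S\le2(8/9)^{\beta/3}+1/(2S)$, which is the stated bound. □

**Corollary 3.5:** *There is an absolute constant $C$ for which the following hold in the grid case.*

*(a) A monotone circuit of depth $h$ that separates with precision $L\ge Cr^2(h+1)$ has size at least $\frac14(9/8)^{r/3}$.*

*(b) A monotone circuit that separates with precision $L\ge r^3$ has depth $\Omega(r)$.*

**Proof:** If the size in (a) were smaller, then $h+1\le S\le2^r$. Since $J=144r(h+1)$ and $|Q|\le36r^2$, we would have $\log\Lambda=O(r)$. So $J\log\Lambda\le Cr^2(h+1)$ for a suitable $C$, and Theorem 3.4 gives a contradiction.

In (b), either $h+1>r/C$, or (a) applies and $2^{h+1}>\frac14(9/8)^{r/3}$. □

## 4. Lower bounds for flow problems

### 4.1. The grid with vertex capacities

Let $G_r$ be the grid on the points $(i,j)$ with $0\le i,j\le6r-2$. It has $n=(6r-1)^2$ vertices, of three kinds.

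- The points with two even coordinates are *sources*. They are the vertices $a$ of the $3r\times3r$ grid $\Gamma$, and have supply $\sigma(a)\le12$.
- The points with one odd coordinate are *switches*. They are the midpoints of the edges $e$ of $\Gamma$, and have capacity $x(e)$.
- The points with two odd coordinates are *sinks*, with demand 12.

The edge between a source $a$ and a switch $e$ is directed towards $e$ and has capacity $x(a,e)$. The edge between a switch and a sink is directed towards the sink and has capacity 4.

**Lemma 4.1:** *In $G_r$, tight instances are feasible and short instances are not.*

**Proof:** Each unit square of $G_r$ contains a source, two switches and a sink, and corresponds to one corner $q$. Send $p_q$ units from its source to its sink through one switch, and $3-p_q$ units through the other, as in Section 3.1. Each sink receives 3 units from each of four squares. An edge entering a sink lies in two squares and carries at most 4 units. All other loads are exactly those of $x_p$.

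In any legal flow, the sources of a region $Z$ send flow only to the switches $e\in E(Z)$. The amount they send to $e$ is at most its cut variable. In a short instance for $Z$, these variables sum to less than $\sigma(Z)$. □

Combining the lemma with Corollary 3.5 and Proposition 2.2, we obtain:

**Theorem 4.2:** *Consider monotone circuits that decide feasibility in $G_r$.*

*(a) The least size of an exact circuit is $2^{\Theta(\sqrt n)}$.*

*(b) A circuit of depth $h$ with precision at least $Cn(h+1)$ has size $2^{\Omega(\sqrt n)}$.*

*(c) The least depth of a circuit with precision $\lceil n^{3/2}\rceil$ is $\Theta(\sqrt n)$.*

The proof of Lemma 4.1 is unchanged if the edges are undirected. By subdividing edges we can place all the variable capacities on vertices. The lower bounds also apply to circulations with lower bounds on the edges, since the transformation in [KN, Section 4.3] has linear size and only copies capacities and introduces constants.

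### 4.2. Reductions to edge capacities

The conjecture of [KN] does not define a "simple" reduction. Their own reduction leaves the original edges and terminals alone, and adds edges of capacity $c(v)/2$. We allow much more than that.

**Definition 2:** *Let $G$ be a planar network whose terminals are attached by terminal edges of fixed capacity. A monotone reduction for $G$ consists of a planar network $G'$ without vertex capacities, and a monotone circuit with several outputs. The terminals of $G'$ are those of $G$, each attached by a single edge of the same capacity as in $G$. The circuit computes the other capacities of $G'$ from those of $G$. The two networks must have the same minimum cut value for all non-negative real inputs. The size of the reduction is the number of vertices and edges of $G'$ plus the number of gates.*

The rest of $G'$ need not resemble $G$, and each new capacity may depend on all the old ones.

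**Theorem 4.3:** *The smallest monotone reduction for $G_r$, with its terminal edges attached, has size $2^{\Theta(\sqrt n)}$.*

**Proof:** Take a reduction of size $m$. Give each terminal of $G'$ a supply or demand equal to the capacity of its edge. Then $G'$ is feasible exactly when its minimum cut is $F$, and this happens exactly when $G_r$ is feasible. By Proposition 2.1, feasibility in $G_r$ has an exact circuit of size $O(m^3\log m)$. Theorem 4.2 gives $m=2^{\Omega(\sqrt n)}$.

For the upper bound, attach all the sources to one vertex and all the sinks to another. Join these two vertices by one edge, whose capacity is the minimum cut as computed in Proposition 2.2. □

### 4.3. Many sources and sinks without demands

For any $\Gamma$ as in Section 3, define a network $N(\Gamma)$ with edge capacities only. It has a node for each vertex $a$ and for each edge $e$ of $\Gamma$. If $a$ is an end of $e$, there is an edge from $a$ to $e$ of capacity $x(a,e)$. Each $a$ is fed by its own source through an edge of capacity $\sigma(a)$. Each $e$ drains into its own sink through an edge of capacity $x(e)$. If $\Gamma$ is planar, so is $N(\Gamma)$.

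As in Lemma 4.1, a tight instance admits a flow of value $F=\sum_a\sigma(a)$, and a short instance does not.

**Theorem 4.4:** *(a) In the grid case, the three bounds of Theorem 4.2 hold for deciding whether $N(\Gamma)$ has a flow of value $F$, where $n$ is now the number of its vertices.*

*(b) For infinitely many $m$ there is a network with $m$ edges, one source and one sink, such that every monotone circuit computing its maximum flow for all real capacities has size $2^{\Omega(m)}$.*

**Proof:** In the grid case $r^2\le n=O(r^2)$. So (a) follows from Corollary 3.5 and Proposition 2.2.

For (b), let $H$ be a cubic expander on $k$ vertices. Its treewidth is $\Omega(k)$ [GM], and a graph of treewidth $\tau$ has a bramble of order $\tau+1$ [ST]. Form $\Gamma$ by replacing each vertex of $H$ by a triangle, and each edge by a perfect matching between the two triangles. Take all pairs of edges at a vertex as corners. Merge the sources of $N(\Gamma)$ into one, and likewise the sinks. The resulting network has $m=O(k)$ edges.

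A circuit for its maximum flow, followed by a threshold gate, separates with every precision. Theorem 3.4 applies with $\beta=\Omega(k)$. □

### 4.4. The case of $st$-graphs with an initial flow

In the *rerouting problem* we are given a planar network with vertex capacities, a supply function, and a legal flow that meets the supplies. We are also given vertices $s$ and $t$ on the outer face, and an amount $F$. The question is whether $F$ additional units can be sent from $s$ to $t$, changing the given flow as needed. Without supplies this is the $st$-planar problem, which has circuits of polynomial size. We show that an initial flow makes it as hard as the problem of Section 4.3.

**Reduction:** Keep the sources and switches of $G_r$ and the edges between them, but remove their supplies and vertex capacities. Place $s$ to the left of the grid and $t$ to its right, and let $F=\sum_a\sigma(a)$. For every row $j$, add two paths of capacity $F$, directed from left to right.

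- The *$s$-line* starts at $s$ and runs through the points $(i+\frac13,j+\frac13)$, for $0\le i\le6r-2$. If $(i,j)$ is a source $a$, add an edge of capacity $\sigma(a)$ from this point to $a$.
- The *$t$-line* runs through the points $(i+\frac13,j-\frac13)$, for $0\le i\le6r-2$, and ends at $t$. If $(i,j)$ is a switch $e$, add an edge of capacity $x(e)$ from $e$ to this point.

The only crossings are between the lines and the vertical edges, and there are $O(r^2)$ of them. At each crossing we call one strand the *receiver* and the other the *donor*. An $s$-line is always the receiver, and a $t$-line is always the donor.

Cut both strands at the crossing, and let the pieces keep their capacities. The receiver now arrives at a new vertex $u_1$ and resumes from a new vertex $u_2$. The donor arrives at $v_1$ and resumes from $v_2$. Put a vertex $z$ of capacity $2F$ at the crossing, with edges
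$$u_1\to z,\qquad u_2\to z,\qquad z\to v_1,\qquad z\to v_2,$$
each of capacity $2F$. Give $u_1$ and $u_2$ supply $F$, and give $v_1$ and $v_2$ demand $F$.

Call the resulting planar network $M_r$. Its initial flow is $F$ on the four edges at each $z$, and zero elsewhere. This flow is legal for every $x$.

**Lemma 4.5:** *$F$ units can be rerouted in $M_r$ if and only if $N(\Gamma)$ has a flow of value $F$.*

**Proof:** Consider one crossing. Let the receiver carry $\alpha_1$ before it and $\alpha_2$ after it, and let the donor carry $\eta_1$ and $\eta_2$. The four edges at $z$ must then carry $F+\alpha_1$, $F-\alpha_2$, $F-\eta_1$ and $F+\eta_2$. Conservation and the capacity constraint at $z$ say that
$$\alpha_2-\alpha_1=\eta_1-\eta_2\ge0.$$
In particular, any values $\alpha_1=\alpha_2$ and $\eta_1=\eta_2$ in $[0,F]$ are allowed. A flow of value $F$ in $N(\Gamma)$ can therefore be delivered along the $s$-lines and collected along the $t$-lines.

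Conversely, the displayed relation shows that the gadget acts as a true crossing with an extra edge from the donor to the receiver. Take a rerouting of $F$ units, and contract the $s$-lines into $s$ and the $t$-lines into $t$. Every extra edge now enters $s$ or leaves $t$. Decompose the flow into cycles and simple paths from $s$ to $t$. The paths use no extra edge, so they form a flow of value $F$ in $N(\Gamma)$. □

**Theorem 4.6:** *The three bounds of Theorem 4.2 hold for the rerouting problem in $M_r$, where $n$ is now the number of its vertices.*

**Proof:** We have $r^2\le n=O(r^2)$. The lower bounds follow from Lemma 4.5 and Corollary 3.5. Rerouting is a feasibility question, so Proposition 2.2 gives the upper bounds. □

The merging step in [KN, Section 4.4] is a rerouting problem. It is treated there by an unspecified modification of the uppermost path algorithm, which is a shortest path computation in the dual. By Theorem 4.6, the amount that can be rerouted is in general not a distance in any graph of size $2^{o(\sqrt n)}$ whose lengths are computed by monotone circuits of that size. This does not rule out the running time claimed in [KN], but it shows that the modification cannot be of this form.

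## 5. Conclusions and open problems

Dual shortest paths decide planar flow with vertex capacities and one pair of terminals. They also decide planar flow with edge capacities and many terminals of fixed demand. We have shown that, for real capacities, no monotone method of size $2^{o(\sqrt n)}$ combines these two results, or extends the second to unspecified demands.

Our proof uses many scales of shortage, so it says nothing about small capacities. Does the bound $2^{\Theta(\sqrt n)}$ remain true for unit capacities, that is, for vertex-disjoint paths between two given sets in a planar graph?

Theorem 4.3 does not cover reductions that subtract capacities, or that introduce new terminals of unspecified demand. Can such a reduction have polynomial size?

Finally, our depth bound applies only to monotone algorithms. We do not know whether planar circulation with vertex capacities, written in binary, is in NC or is P-complete.
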